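\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{The Minimax Regret of Prediction\\ under Time-Inconsistent Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online prediction where each past loss is weighted by an
arbitrary non-increasing function of its age and the regret must be
small at every step. We determine the minimax regret, up to absolute
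constant factors, for every such function, every horizon and every
number of experts. More generally, in every symmetric linear game it is
the minimax regret for one moment fixed in advance plus an explicit
term that does not depend on the game. For hyperbolic discounting over
$N$ steps this term is of order $\ln\ln\ln N$. For mixable losses and
log-convex discounting, the classical bounds hold with no extra term.
\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner forecasts outcomes one at a
time and tries to lose little more than the best member of a pool of
Experts. When the recent past matters more than the remote past, it is
natural to weight each loss according to its age. Fix a
\emph{discount sequence}
\[
  1=\beta_1\ge\beta_2\ge\dots\ge0,\qquad B_s=\beta_1+\dots+\beta_s,
\]
and put $\beta_s=0$ for $s\le0$. The resulting model, due to
Cesa-Bianchi and Lugosi~\cite[\S\,2.11]{CBL}, is shown in
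Protocol~\ref{prot}. There $\Omega$, $\Gamma$ and $\Theta$ are the sets
of outcomes, predictions and Experts, and $\lambda$ is a real-valued
loss function.

\begin{protocol}
\caption{Prediction with losses discounted by age}\label{prot}
\begin{algorithmic}
\FOR{$T=1,2,\dots$}
\STATE Each Expert $\theta\in\Theta$ predicts $\gamma_T^\theta\in\Gamma$.
\STATE Learner predicts $\gamma_T\in\Gamma$.
\STATE Reality chooses $\omega_T\in\Omega$.
\STATE $\dL_T:=\sum_{t=1}^T\beta_{T+1-t}\lambda(\gamma_t,\omega_t)$,\quad
       $\dL_T^\theta:=\sum_{t=1}^T\beta_{T+1-t}\lambda(\gamma_t^\theta,\omega_t)$.
\ENDFOR
\end{algorithmic}
\end{protocol}

Learner's regret is $R_T=\sup_\theta(\dL_T-\dL_T^\theta)$. There are two
minimax values,
\[
  V_N=\inf\,\sup\,R_N
  \qquad\text{and}\qquad
  U_N=\inf\,\sup\,\max_{T\le N}R_T,
\]
with the infimum over Learner's strategies and the supremum over the
moves of the other players. The value $V_N$ concerns one known vector of
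weights, and standard methods apply to it. For $K$ Experts and a bounded
convex loss, \cite[Theorem~2.8]{CBL} gives
$V_N=O\bigl((\ln K\sum_{s\le N}\beta_s^2)^{1/2}\bigr)$.

Chernov and Zhdanov~\cite{CZ} pointed out that such a result says nothing
about the other moments. The relative weight of two past steps changes as
they age, so different moments of evaluation call for different
predictions: the discounting is time-inconsistent. They obtained bounds
valid at all moments by passing to another model, in which relative
weights never change. The two models have only exponential discounting in
common. Hyperbolic discounting $\beta_s=1/s$, other power laws and
mixtures of exponentials are left out.

Exponential discounting has been studied extensively; see, for
example,~\cite{FH,KP,SZ,YYZ1}. For general sequences we know of two kinds
of upper bound on $U_N$. Fixed Share gives regret
$O(\sqrt{B_N\ln(KB_N)})$~\cite{CGLS}. Recently, Yang, Yang and
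Zhang~\cite{YYZ2} wrote the discounted regret as a mixture of regrets on
intervals and applied strongly adaptive algorithms~\cite{DGS,JOWW}, whose
regret on an interval of length $s$ is $O(\sqrt{s\ln N})$. For two Experts
and hyperbolic discounting, these bounds leave $U_N$ anywhere between a
constant and $\sqrt{\ln N}$.

Our main result determines $U_N$ for all discount sequences. For
$1\le s\le N$ let $h_s=\ln(\e B_N/B_s)$, and define
\begin{equation}\label{eq:price}
  \Pi_N=\max\Bigl\{\sum_{s=1}^N\beta_s\mu_s\;:\;\mu\in[0,1]^N,\
  \sum_{u=s}^N\mu_u^2\le h_s\ \text{ for }1\le s\le N\Bigr\}.
\end{equation}
We prove that
\[
  U_N\asymp V_N+\Pi_N
\]
for any number of Experts, and in fact for every symmetric linear game.
Here and below, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constant
factors. Thus the price of time inconsistency is additive and is the same
in all these games. In the hyperbolic example, $V_N\asymp1$ and
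$U_N\asymp\ln\ln\ln N$.

Section~\ref{sec:mix} treats mixable losses, where we show that for
log-convex sequences there is no price at all. Section~\ref{sec:main}
contains the main theorem and its consequences.
Section~\ref{sec:reg} applies Section~\ref{sec:mix} to regression.
Three technical lemmas are proved in the Appendix.

\section{Linear Bounds under Log-Convex Discounting}\label{sec:mix}

Let $\Theta=\{1,\dots,K\}$. We use Vovk's condition~\cite{Vovk98} with
constants $c\ge1$ and $\eta>0$: for all predictions $\gamma^\theta$ and
every distribution $Q$ on $\Theta$,
\begin{equation}\label{eq:mix}
  \exists\gamma\in\Gamma\ \forall\omega\in\Omega\quad
  \lambda(\gamma,\omega)\le-\frac c\eta\ln
  \int\e^{-\eta\lambda(\gamma^\theta,\omega)}Q(d\theta).
\end{equation}
The game is \emph{mixable} if this holds with $c=1$. A discount sequence
is \emph{log-convex} if it is positive and $\beta_{s+1}/\beta_s$ is
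non-decreasing. All power laws and all mixtures of exponentials are
log-convex.

\begin{theorem}\label{thm:mix}
If~\eqref{eq:mix} holds and the discount sequence is log-convex, then
Learner can ensure that, for all $T$ and all $\theta$,
\[
  \dL_T\le c\dL_T^\theta+\frac{c\ln K}{\eta}.
\]
\end{theorem}

This is the bound of the undiscounted Aggregating
Algorithm~\cite{Vovk98}. For exponential discounting it is contained
in~\cite[Theorem~1]{CZ}.

\subsection{Learner's Strategy}

Let $P$ be the uniform distribution on $\Theta$. At step $T$, Learner
outputs a prediction given by~\eqref{eq:mix} for
\[
  Q(d\theta)\propto\exp\Bigl(-\eta\sum_{t<T}\beta_{T+1-t}
  \lambda(\gamma_t^\theta,\omega_t)\Bigr)P(d\theta).
\]

\subsection{Proof of the Bound}

We maintain the same invariant as~\cite{CZ}. The additional ingredient is
a classical fact of Kaluza~\cite{Kaluza}, whose proof is recalled in the
Appendix.

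\begin{lemma}\label{lem:kaluza}
For a log-convex discount sequence there are $f_1,f_2,\ldots\ge0$ with
$\sum_kf_k\le1$ and $\beta_{s+1}=\sum_{k=1}^sf_k\beta_{s+1-k}$ for all
$s\ge1$.
\end{lemma}

Comparing coefficients gives
$\dL_T=\lambda(\gamma_T,\omega_T)+\sum_{k<T}f_k\dL_{T-k}$, and likewise for
each Expert. Put $w_T^\theta=\exp(\eta\dL_T/c-\eta\dL_T^\theta)$. We show
by induction that
\begin{equation}\label{eq:inv}
  \int w_T^\theta\,P(d\theta)\le1 .
\end{equation}
By the inequality of arithmetic and geometric means,
\[
  \tilde w^\theta:=\prod_{k<T}(w_{T-k}^\theta)^{f_k}
  \le\sum_{k<T}f_kw_{T-k}^\theta+1-\sum_{k<T}f_k ,
\]
so $\int\tilde w^\theta P(d\theta)\le1$. The distribution $Q$ used at step
$T$ is proportional to $\tilde w^\theta P(d\theta)$, and
$w_T^\theta=\tilde w^\theta\exp\bigl(\eta\lambda(\gamma_T,\omega_T)/c
-\eta\lambda(\gamma_T^\theta,\omega_T)\bigr)$. Hence~\eqref{eq:mix} gives
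$\int w_T^\theta P(d\theta)\le\int\tilde w^\theta P(d\theta)\le1$. In
particular $w_T^\theta\le K$, which is the theorem.\qed

\begin{remark}
Some assumption on the sequence is needed. Take the binary log loss
($c=\eta=1$), the sequence $(1,1,0,0,\dots)$, and two Experts who always
give outcome~$1$ the probabilities $\epsilon$ and $1-\epsilon$. Reality
first chooses an outcome to which Learner gave probability at most $1/2$.
To ensure $R_2\le\ln2$, Learner must then give the other outcome
probability at most $2\epsilon$. If that outcome occurs at steps $2$ and
$3$, then $R_3\ge\ln\bigl((1-\epsilon)^2/(2\epsilon)\bigr)$, which exceeds
$\ln2$ for small $\epsilon$. We do not determine $U_N$ for mixable games
with general sequences.
\end{remark}

\section{Minimax Regret in Bounded Convex Games}\label{sec:main}

In a \emph{symmetric linear game}, $\Gamma$ and $\Omega=-\Omega$ are
convex compact subsets of $\R^d$, the loss is
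$\lambda(\gamma,\omega)=\ip\omega\gamma$, the pool is $\Theta=\Gamma$, and
Expert $\theta$ always predicts $\theta$. We scale the game so that
\begin{equation}\label{eq:norm}
  \max\{\ip\omega{\gamma-\gamma'}:\omega\in\Omega,\ \gamma,\gamma'\in\Gamma\}=1 .
\end{equation}

The main example is the \emph{$K$-expert game}, where $K\ge2$, $\Gamma$ is
the simplex of distributions on $K$ points, and $\Omega=[-1/2,1/2]^K$.
Upper bounds for it carry over to Protocol~\ref{prot} with $K$ Experts and
any loss that is convex in $\gamma$ and has values in $[0,1]$, since
Learner can average the Experts' predictions. In the same way, upper
bounds for Euclidean balls carry over to convex Lipschitz losses by taking
subgradients.

\begin{theorem}\label{thm:main}
For every symmetric linear game and every discount sequence:
\begin{enumerate}
\item[(a)] Learner has one strategy ensuring $R_T\lesssim V_T+\Pi_T$ for
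all $T=1,2,\dots$;
\item[(b)] $U_N\gtrsim V_N+\Pi_N$ for all $N$.
\end{enumerate}
\end{theorem}

The value $V_N$ is non-decreasing in $N$, because Reality may begin with
$\omega_1=0$. So is $\Pi_N$, because the constraints in~\eqref{eq:price}
weaken as $N$ grows. Therefore $U_N\asymp V_N+\Pi_N$, and Learner achieves
this without knowing $N$. We have not tried to optimize the constants.

We state three consequences, which are proved in
Subsection~\ref{ssec:cor}. For $K$ Experts the answer is a single
formula.

\begin{corollary}\label{cor:K}
In the $K$-expert game, and also in the binary absolute loss game
($\Omega=\{0,1\}$, $\Gamma=[0,1]$, $\lambda=|\gamma-\omega|$) with $K\ge2$
Experts,
\[
  U_N\asymp\max\Bigl\{\sum_{s=1}^N\beta_s\mu_s:\mu\in[0,1]^N,\
  \sum_{u=s}^N\mu_u^2\le\ln\frac{KB_N}{B_s}\ \text{ for }1\le s\le N\Bigr\}.
\]
\end{corollary}

\begin{corollary}\label{cor:power}
In the two-expert game, $V_N$ is bounded if and only if
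$\sum\beta_s^2<\infty$, whereas $U_N$ is bounded if and only if
$\sum\beta_s<\infty$. For $\beta_s=s^{-\delta}$ and $N\to\infty$, the
orders of growth are as follows, with constants depending on~$\delta$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 &0<\delta<\frac12&\delta=\frac12&\frac12<\delta<1&\delta=1\\ \hline
 V_N&N^{1/2-\delta}&\sqrt{\ln N}&1&1\\
 U_N&N^{1/2-\delta}&\ln N&(\ln N)^{1-\delta}&\ln\ln\ln N
\end{array}
\]
\end{corollary}

In these four cases the bound of~\cite{YYZ2} is of order
$N^{1/2-\delta}\sqrt{\ln N}$, $(\ln N)^{3/2}$, $\sqrt{\ln N}$ and
$\sqrt{\ln N}$, respectively.

The theorem also bears on exponential discounting. For a known factor
$1-1/n$, the regret can be kept at $O(\sqrt n)$ at all moments~\cite{CZ}.
The algorithms of~\cite{YYZ1,YYZ2} handle a whole range of factors at
once, at the cost of a multiplier $\sqrt{\ln N}$. For guarantees valid at
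all moments, this multiplier is necessary already for two factors: take
$n=\lceil\sqrt N\rceil$ below.

\begin{corollary}\label{cor:two}
Let $2\le n\le N$. Suppose that, in a symmetric linear game, a strategy
ensures at all $T\le N$ regret at most $\kappa\sqrt n$ for
$\beta_s=(1-1/n)^{s-1}$ and at most $\kappa\sqrt N$ for
$\beta_s=(1-1/N)^{s-1}$. Then $\kappa\gtrsim\sqrt{\min\{n,\ln(N/n)\}}$.
\end{corollary}

\subsection{Learner's Strategy for Theorem~\ref{thm:main}}\label{ssec:strategy}

We first build a strategy for a given number of steps $N$. For each
possible moment of evaluation, Learner runs a copy of a strategy that is
optimal for one moment, and he merges the copies. Two devices make the
merging cheap. Copies aimed at nearby moments behave identically until
those moments approach. Also, the merging procedure forgets its weights
on a time scale $M$, which may be much smaller than $N$.

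It is convenient to let $t$ range over all integers, with $\omega_t=0$
outside $[1,N]$. Learner simulates the steps $t\le0$ before the game
begins.

\paragraph{Merging.}
For a finite vector $a\ge0$ and $h>0$, let
\[
  \|a\|_{(h)}=\max\Bigl\{\sum_ta_t\mu_t:\ 0\le\mu_t\le1,\ \sum_t\mu_t^2\le h\Bigr\}.
\]
This norm is familiar from the study of Rademacher sums~\cite{MS}. It is
monotone in $a$ and invariant under permutations. Moreover,
$\|a\|_{(h)}\le\sqrt h\,\|a\|_2$, and
$\|a\|_{(Ch)}\le\sqrt C\,\|a\|_{(h)}$ for $C\ge1$.

A \emph{task} $j$ consists of a finite interval $I_j$ of steps, weights
$a_j=(a_{j,t})_{t\in I_j}\ge0$, a prior $\pi_j\in(0,1]$, and an adviser who
proposes $\gamma_{j,t}\in\Gamma$ at each step $t\in I_j$. Given a positive
integer $M$, put
\[
  H_j=\ln(36/\pi_j)+|I_j|/M .
\]
If more than $H_j$ of the weights $a_{j,t}$ are non-zero, let
$\nu_{j,t}=\min\{1,a_{j,t}/\rho_j\}$, where $\rho_j>0$ is chosen so that
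$\sum_t\nu_{j,t}^2=H_j$. Otherwise let $\nu_{j,t}=0$.

Algorithm~\ref{alg} merges finitely many tasks. It combines the Prod
update~\cite{CMS} with time selection in the manner of Blum and
Mansour~\cite{BM}. The factor $\e^{-1/M}$ plays the part of the switching
rate in Fixed Share~\cite{HW}.

\begin{algorithm}[ht]
\caption{Merging with forgetting}\label{alg}
\begin{algorithmic}[1]
\FOR{each step $t$, in increasing order}
\STATE Set $w_j:=\pi_j$ for the tasks with $\min I_j=t$.
       Let $A=\{j:t\in I_j\}$.
\STATE Output $\gamma_t:=\sum_{j\in A}w_j\nu_{j,t}\gamma_{j,t}\big/
       \sum_{j\in A}w_j\nu_{j,t}$\\
       (any point of $\Gamma$ if the denominator is zero).
\STATE Read $\omega_t$ and put
       $r_{j,t}:=\ip{\omega_t}{\gamma_t-\gamma_{j,t}}$ for $j\in A$.
\STATE Set $w_j:=\e^{-1/M}w_j\,(1+\nu_{j,t}r_{j,t}/2)$ for $j\in A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The time scale.}
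Write $B=B_N$ and $n=\lfloor\log_2N\rfloor$. Let $M=2^m$ be the least power
of two with $M\ge(B/\Pi_N)^2$; note that $B/\Pi_N\ge1$. The vector equal to
$1/\sqrt s$ on the first $s$ coordinates and zero elsewhere is feasible
in~\eqref{eq:price}, so $\Pi_N\ge B_s/\sqrt s$. Therefore
\begin{equation}\label{eq:M}
  \frac B{\sqrt M}\le\Pi_N,\qquad
  \frac Ms\le2\Bigl(\frac B{B_s}\Bigr)^2\quad(1\le s\le N).
\end{equation}
Taking $s=N$ shows that $m\le n+1$.

\paragraph{Rounded ages.}
We refer to the moment $T$ by its \emph{target} $\tau=T+1$, so that step
$t$ has age $\tau-t$. For $i\ge0$ let
\[
  \Delta_i=\max\bigl\{1,\;2^{\,i-1-\lceil|i-m|/2\rceil}\bigr\},
  \qquad \tau_i=\Delta_i\lceil\tau/\Delta_i\rceil .
\]
The $\Delta_i$ are non-decreasing powers of two with $\Delta_0=1$ and
$\Delta_{i+1}\le2^i$. Hence $\tau=\tau_0\le\tau_1\le\cdots$, we have
$\tau_i-\tau<\Delta_i$, and $\tau_i$ determines $\tau_{i+1}$.

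\emph{Phase $i$} of the target $\tau$ consists of the steps $t$ with
\[
  \tau_{i+1}-2^{i+1}<t\le\tau_i-2^i .
\]
The phases partition the steps $t<\tau$. In phase $i$, define the
\emph{rounded age} $\hat s(t)=\tau_i-t$. It lies in $[2^i,2^{i+1})$. Thus
$\hat s$ is strictly decreasing on $\{t:t<\tau\}$, and
$\hat s(t)\ge\tau-t$.

\paragraph{The copies.}
Let $\cS$ be a strategy ensuring $R_N\le V_N$. (It exists by backward
induction and compactness.) Label its steps by their ages $N,\dots,1$. For
$s\ge1$ put $b_s=\max\{\beta_s-\beta_N,0\}$, so that $b_s=0$ for $s\ge N$.

The copy $\cS^\tau$ works as follows. At a step $t<\tau$ with
$b_{\hat s(t)}>0$, it outputs as $\gamma_t^\tau$ the prediction of $\cS$
for age $\hat s(t)$, and then gives $\cS$ the outcome
$(b_{\hat s(t)}/\beta_{\hat s(t)})\,\omega_t\in\Omega$. At all other ages,
$\cS$ is given the outcome $0$. At all other steps, $\gamma_t^\tau$ is a
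fixed point of $\Gamma$. The guarantee of $\cS$ becomes
\begin{equation}\label{eq:copy}
  \sum_{t<\tau}b_{\hat s(t)}\ip{\omega_t}{\gamma^\tau_t-\theta}\le V_N
  \qquad(\theta\in\Gamma).
\end{equation}
The phases with indices at least $i$, their rounded ages and the
predictions of $\cS^\tau$ in them depend on $\tau$ only through $\tau_i$.

\paragraph{The tasks.}
Split the indices $0,\dots,n$ into \emph{groups}. The \emph{far} groups are
the singletons $\{i\}$ with $m\le i\le n$. The \emph{near} groups are the
non-empty sets among
\[
  G_l=\{i\ge0:\ 2^l\le m-i<2^{l+1}\},\qquad l=0,1,\dots
\]
Let $v_s$ be the minimax undiscounted regret of the game over $s$ steps.
Learner runs Algorithm~\ref{alg} with two kinds of task.
\begin{itemize}
\item \emph{Copy tasks.} Take a group with least element $i$ and a target
$2\le\tau\le2N$. The interval is the union of the phases in the group, the
weights are $b_{\hat s(t)}$, the adviser is $\cS^\tau$, and the prior is
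$8^{-|i-m|}$. Targets with the same $\tau_i$ give the same task, which is
included only once.
\item \emph{Interval tasks.} Take a dyadic interval $(q2^k,(q+1)2^k]$ that
meets $[1,N]$, with $0\le k\le n$. The weights are $1$, the adviser has
undiscounted regret at most $v_{2^k}$ on this interval, and the prior is
$4^{-|k-m|}$. (Dyadic intervals are used in this way in~\cite{DGS}.)
\end{itemize}

\subsection{Proof of the Upper Bound}

\begin{lemma}\label{lem:merge}
Suppose that the priors of the tasks beginning in any $M$ consecutive
steps sum to at most $18$. Then Algorithm~\ref{alg} ensures, for every
task $j$,
\[
  \sum_{t\in I_j}a_{j,t}r_{j,t}\le\tfrac52\|a_j\|_{(H_j)} .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:norm}, $|r_{j,t}|\le1$, so all $w_j$ stay positive. The choice
of $\gamma_t$ gives $\sum_{j\in A}w_j\nu_{j,t}r_{j,t}=0$. Each update
therefore multiplies $\sum_{j\in A}w_j$ by $\e^{-1/M}$, and this sum never
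exceeds $18\sum_{q\ge0}\e^{-q}\le36$.

Fix a task and drop its index. If at most $H$ weights are non-zero, then
$\|a\|_{(H)}=\sum_ta_t$ and the claim is trivial. Otherwise, the bound
$w\le36$ after the last update says that $\sum_t\ln(1+\nu_tr_t/2)\le H$.
Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
$\sum_t\nu_tr_t\le\frac52H=\frac52\sum_t\nu_t^2$. Finally,
$a_t=\rho\nu_t+(a_t-\rho)_+$ and $a_t\nu_t=\rho\nu_t^2+(a_t-\rho)_+$.
Hence
\[
  \sum_ta_tr_t\le\tfrac52\rho\sum_t\nu_t^2+\sum_t(a_t-\rho)_+
  \le\tfrac52\sum_ta_t\nu_t\le\tfrac52\|a\|_{(H)} .\qedhere
\]
\end{proof}

We check the hypothesis for our tasks. Fix $M$ consecutive steps. At most
$2^{|k-m|}$ dyadic intervals of length $2^k$ begin there, so the interval
tasks contribute at most $\sum_k2^{-|k-m|}\le3$.

A copy task of the group $\{i,\dots,i'\}$ begins at
$\tau_{i'+1}-2^{i'+1}+1$. It is determined by $\tau_i$, which is a multiple
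of $\Delta_i$ in $(\tau_{i'+1}-\Delta_{i'+1},\tau_{i'+1}]$. So at most
$1+(M+\Delta_{i'+1})/\Delta_i$ such tasks begin in our $M$ steps. For a
far group, $M\le2\Delta_i$ and $\Delta_{i+1}\le2\Delta_i$. For a near
group, $\Delta_{i'+1}\le M\le2\cdot4^{m-i}\Delta_i$. In both cases there
are at most $5\cdot4^{|i-m|}$ tasks. The copy tasks thus contribute at most
$5\sum_i2^{-|i-m|}\le15$, and Lemma~\ref{lem:merge} applies.

We need the following properties of the undiscounted values, proved in the
Appendix.

\begin{lemma}\label{lem:v}
For all positive integers $k$ and $s$ we have $v_s\le4v_{ks}/\sqrt k$ and
$\sqrt s\le8v_s$. If $s\le N$, then $\beta_sv_s\le V_N$.
\end{lemma}

\begin{proposition}\label{prop}
The strategy of Subsection~\ref{ssec:strategy} ensures, for all integers
$\tau\ge2$ and all $\theta\in\Gamma$,
\[
  \sum_{t=1}^N\beta_{\tau-t}\ip{\omega_t}{\gamma_t-\theta}\lesssim V_N+\Pi_N .
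\]
\end{proposition}

\begin{proof}
Fix $\tau$ and $\theta$, and put $r_t=\ip{\omega_t}{\gamma_t-\theta}$.
Monotonicity of $\beta$ and~\eqref{eq:M} give
\begin{equation}\label{eq:cond}
  \sum_{i=0}^n\frac{2^i\beta_{2^i}}{\sqrt M}\le\frac{2B}{\sqrt M}\le2\Pi_N .
\end{equation}

\emph{Regret on intervals.} For $0\le k\le n$ let
\[
  \psi(k)=v_{2^k}\sqrt{1+(m-k)_+}+2^k/\sqrt M .
\]
An interval task of length $2^k$ has $H\lesssim1+(m-k)_++2^{k-m}$. By
Lemmas~\ref{lem:merge} and~\ref{lem:v}, the sum of $r_t$ over its interval
is at most $v_{2^k}+\frac52\sqrt{2^kH}\lesssim\psi(k)$. On a dyadic interval
that misses $[1,N]$, this sum is zero.

Any interval is a disjoint union of dyadic intervals, at most two of each
length. By Lemma~\ref{lem:v}, $\psi(k-q)\le4\cdot2^{-q/2}\sqrt{1+q}\,\psi(k)$
for $0\le q\le k$. Summing over $q$, we obtain
\begin{equation}\label{eq:int}
  \sum_{t\in J}r_t\lesssim\psi(k)\qquad
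  \text{for every interval $J$ with }|J|\le2^k .
\end{equation}

Now, for $t<\tau$, split the weight into three non-negative parts:
\[
  \beta_{\tau-t}=\min\{\beta_{\tau-t},\beta_N\}
  +\bigl(b_{\tau-t}-b_{\hat s(t)}\bigr)+b_{\hat s(t)} .
\]
If $\tau>2N$, the last two parts vanish for $t\le N$. When treating them we
may therefore assume $\tau\le2N$.

\emph{The first part.} On $1\le t\le\min\{N,\tau-1\}$ it is non-decreasing
and at most $\beta_N$. So it is a non-negative combination of indicators of
subintervals of $[1,N]$, with coefficients summing to at most $\beta_N$.
Each of these splits into two intervals of length at most $2^n$.
By~\eqref{eq:int}, Lemma~\ref{lem:v}, \eqref{eq:cond} and $m\le n+1$, the
contribution is $\lesssim\beta_{2^n}\psi(n)\lesssim V_N+\Pi_N$.

\emph{The second part.} Its contribution equals
\[
  \sum_{s=1}^N(b_s-b_{s+1})\sum_{t\in J_s}r_t,\qquad
  J_s=\{t<\tau:\ \tau-t\le s<\hat s(t)\}.
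\]
Each $J_s$ is an interval, because $\hat s$ is decreasing. Let
$2^i\le s<2^{i+1}$. If $\tau_{i+1}-s\le t<\tau$, then $t$ lies in a phase
with index at most $i$, so $\hat s(t)\le\tau_{i+1}-t\le s$. Hence
$J_s\subseteq[\tau-s,\tau_{i+1}-s)$ and $|J_s|<\Delta_{i+1}$.

Put $g_i=\lceil|i+1-m|/2\rceil$. If $i\le g_i$, then $J_s$ is empty.
Otherwise $|J_s|<2^{i-g_i}$. The coefficients $b_s-b_{s+1}$ with
$2^i\le s<2^{i+1}$ sum to at most $\beta_{2^i}$. By~\eqref{eq:int}, these
$s$ contribute at most a constant times
\[
  \beta_{2^i}\psi(i-g_i)\le
  4\cdot2^{-g_i/2}\sqrt{2+3g_i}\;V_N+2^i\beta_{2^i}/\sqrt M ,
\]
where we used Lemma~\ref{lem:v} and $m-i+g_i\le1+3g_i$. Each value of
$g_i$ occurs for at most four indices $i$. By~\eqref{eq:cond}, the sum
over $i$ is $\lesssim V_N+\Pi_N$.

\emph{The third part.} It vanishes in the phases with $i>n$.
By~\eqref{eq:copy} and Lemma~\ref{lem:merge}, its contribution is at most
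$V_N+\frac52\sum_j\|a_j\|_{(H_j)}$, where $j$ runs over the copy tasks of
$\tau$, one for each group.

The task of a far group $\{i\}$ has at most $2^i$ steps, weights at most
$\beta_{2^i}$, and $H_j\lesssim2^{i-m}$. Thus
$\|a_j\|_{(H_j)}\lesssim2^i\beta_{2^i}/\sqrt M$, and by~\eqref{eq:cond}
these terms sum to $\lesssim\Pi_N$.

The task of a near group $G_l$ has at most $M$ steps, so
$H_j\lesssim2^l$. Let $S_l$ be the set of ages $s\le N$ with
$\lfloor\log_2s\rfloor\in G_l$. Since the rounded ages are distinct,
$\|a_j\|_{(H_j)}\lesssim\|(\beta_s)_{s\in S_l}\|_{(2^l)}$. Define
$\mu\in[0,1]^N$ on each $S_l$ as a vector attaining the last norm, and as
zero elsewhere. For $s\in S_l$ we have $s<2^{m-2^l+1}$, so~\eqref{eq:M}
gives
\[
  2^{2^l}<2M/s\le4(B/B_s)^2\le\e^{2h_s}.
\]
Larger ages belong to groups with smaller $l$. Therefore
\[
  \sum_{u\ge s}\mu_u^2\le\sum_{l'\le l}2^{l'}<2^{l+1}\le6h_s .
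\]
For $s\ge M$ the left-hand side is zero. Hence $\mu/\sqrt6$ is feasible
in~\eqref{eq:price}, and
$\sum_l\|(\beta_s)_{s\in S_l}\|_{(2^l)}\le\sqrt6\,\Pi_N$.
\end{proof}

It remains to remove the knowledge of $N$. The sequence $F_T=V_T+\Pi_T$ is
non-decreasing and at least $1$. Divide time into the epochs
$\{T:2^q\le F_T<2^{q+1}\}$, $q\ge0$. In each finite non-empty epoch, run the
strategy afresh, with $N$ equal to the length of the epoch; then
$F_N<2^{q+1}$. Proposition~\ref{prop} covers all targets, so this epoch
contributes $\lesssim2^q$ to the regret at every moment during or after
it.

If an epoch is infinite, the strategies for $N=1,2,\dots$ all satisfy the
same bound $\lesssim2^q$. Extend them arbitrarily beyond their horizons and
take a cluster point in the topology of pointwise convergence. It exists
because $\Gamma$ is compact, and it satisfies the bound at every moment.

Summing over the epochs up to the one containing $T$ gives
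$R_T\lesssim F_T$. This proves Theorem~\ref{thm:main}(a).\qed

\subsection{Proof of the Lower Bound}\label{ssec:lower}

Clearly $U_N\ge V_N\ge v_1\ge1/8$, so we must show $U_N\gtrsim\Pi_N$. Since
$\Pi_N\le N$, we may assume $N\ge3$.

The idea is as follows. Reality secretly picks a target and a sign, and
biases the outcome of age $s$ by $\mu_s$ in the direction of that sign.
The evidence revealed by age $s$ is about $\sum_{u\ge s}\mu_u^2$. Targets
within $s$ steps account for only about a fraction $B_s/B$ of the weight
of the current step, and the constraints in~\eqref{eq:price} keep the
evidence too weak to overcome these odds. A small correction of the
outcomes then makes Learner's predictions irrelevant.

\paragraph{Reduction to signs.}
Choose $\omega$, $\theta^{+1}$ and $\theta^{-1}$ with
$\ip\omega{\theta^{+1}-\theta^{-1}}=1$. Reality will play
$\omega_t=-y_t\omega$ with $y_t\in\{-1,1\}$. Put
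$p_t=\ip\omega{2\gamma_t-\theta^{+1}-\theta^{-1}}$. For $\sigma=\pm1$, the
regret with respect to $\theta^\sigma$ at the moment $\tau-1$ is
\begin{equation}\label{eq:scalar}
  D(\tau,\sigma)=\frac12\sum_{t=1}^N\beta_{\tau-t}(\sigma-p_t)y_t .
\end{equation}
Fix a strategy that always keeps $D(\tau,\pm1)\le R$ for
$2\le\tau\le N+1$. Averaging over the two signs gives $D(\tau,0)\le R$ as
well.

\paragraph{The bias.}
Sorting a vector into non-increasing order does not increase the sums
$\sum_{u\ge s}\mu_u^2$ and does not decrease $\sum_s\beta_s\mu_s$. So the
maximum in~\eqref{eq:price} is attained at a non-increasing vector $\mu^*$,
which we extend by zeros. The next lemma, proved in the Appendix, bounds
the correlation of two shifts of $\mu^*$ in terms of either one of the
shifts.

\begin{lemma}\label{lem:corr}
For $1\le i\le s\le N$ we have
$(\mu_i^*)^2\le2h_s\bigl(1+\ln(2s/i)\bigr)/i$. For $1\le s\le N$ and
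$u\ge1$ we have $\sum_{i\ge1}\mu^*_{s+i}\mu^*_{u+i}\le24h_s$.
\end{lemma}

Let $L=\lfloor N/3\rfloor\ge N/5$. Put $\mu_s=\mu_s^*/7$ for $1\le s\le L$
and $\mu_s=0$ for all other integers $s$. By monotonicity and
Lemma~\ref{lem:corr},
\begin{equation}\label{eq:bias}
  S:=\sum_s\beta_s\mu_s\ge\frac{\Pi_N}{35},\qquad
  B_L\ge\frac B5,\qquad
  \sum_{i\ge1}\mu_{s+i}\mu_{u+i}\le\frac{h_s}2
\end{equation}
for $1\le s\le N$ and $u\ge1$.

\paragraph{Reality's strategy.}
Let $z_1,\dots,z_N$ be independent fair signs. Let $\mathcal H$ be the set
of the $2L$ pairs $(\tau,\sigma)$ with $L<\tau\le2L$ and $\sigma=\pm1$. For
each pair define the positive martingale
\[
  \Lambda_t^{\tau,\sigma}=\prod_{u=1}^t(1+\sigma\mu_{\tau-u}z_u),
\]
which has mean $1$. Put
\[
  P_t=\sum_{\mathcal H}\beta_{\tau-t}\Lambda_{t-1}^{\tau,\sigma},\qquad
  Q_t=\sum_{\mathcal H}\beta_{\tau-t}\,\sigma\mu_{\tau-t}\Lambda_{t-1}^{\tau,\sigma},
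  \qquad
  \xi_t=\frac{Q_t}{80B_{N+1-t}+P_t}.
\]
Then $|\xi_t|\le1$, and $\xi_t$ depends only on $z_1,\dots,z_{t-1}$. Using
fresh randomness, Reality draws a sign $y_t$ with conditional mean
$(z_t-\xi_t)/2$.

Let $\cF_t$ be generated by the $z_u$ and $y_u$ with $u\le t$. Then $p_t$
is $\cF_{t-1}$-measurable, and
\begin{equation}\label{eq:means}
  \E[y_t\mid\cF_{t-1}]=-\frac{\xi_t}2,\qquad
  \E[\Lambda_N^{\tau,\sigma}y_t\mid\cF_{t-1}]
  =\Lambda_{t-1}^{\tau,\sigma}\,\frac{\sigma\mu_{\tau-t}-\xi_t}2 .
\end{equation}

\paragraph{Learner's predictions cancel.}
Consider
\[
  Z=80\sum_{\tau=2}^{N+1}\E\,D(\tau,0)
   +\sum_{\mathcal H}\E\bigl[\Lambda_N^{\tau,\sigma}D(\tau,\sigma)\bigr].
\]
By the choice of $R$, we have $Z\le(80N+2L)R$. Now
substitute~\eqref{eq:scalar} and~\eqref{eq:means} into $4Z$. The
coefficient of $-p_t$ under the expectation is
\[
  -80B_{N+1-t}\,\xi_t+Q_t-P_t\xi_t=0 .
\]
What remains is
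\begin{equation}\label{eq:Z}
  4Z=\sum_{t=1}^N\sum_{\mathcal H}\beta_{\tau-t}\,
  \E\bigl[\Lambda_{t-1}^{\tau,\sigma}(\mu_{\tau-t}-\sigma\xi_t)\bigr]
  \ge2LS-\sum_{t=1}^N\E\bigl[P_t|\xi_t|\bigr].
\end{equation}
Here we used that $\sum_t\beta_{\tau-t}\mu_{\tau-t}=S$ for $L<\tau\le2L$.

\paragraph{The correction is small.}
For two pairs in $\mathcal H$ with $\tau,\tau'>t$, independence
and~\eqref{eq:bias} give
\[
  \E\bigl[\Lambda_{t-1}^{\tau,\sigma}\Lambda_{t-1}^{\tau',\sigma'}\bigr]
  =\prod_{u=1}^{t-1}(1+\sigma\sigma'\mu_{\tau-u}\mu_{\tau'-u})
  \le\e^{h_{\tau-t}/2}.
\]
Since $\beta_s/\sqrt{B_s}\le2(\sqrt{B_s}-\sqrt{B_{s-1}})$, with $B_0=0$, it
follows for $\tau'>t$ that
\[
  \E\bigl[P_t\Lambda_{t-1}^{\tau',\sigma'}\bigr]
  \le2\sum_{s=1}^N\beta_s\sqrt{\e B/B_s}\le4\sqrt\e\,B\le8B .
\]
For $t\ge2L$ we have $Q_t=0$. For $t<2L$ we have
$80B_{N+1-t}\ge80B_L\ge16B$. In both cases
\[
  \E\bigl[P_t|\xi_t|\bigr]\le\frac{\E[P_t|Q_t|]}{16B}
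  \le\frac12\sum_{(\tau',\sigma')\in\mathcal H}\beta_{\tau'-t}\mu_{\tau'-t}.
\]
The right-hand sides sum over $t$ to $LS$, so~\eqref{eq:Z} gives
$4Z\ge LS$. Hence
\[
  R\ge\frac{LS}{324N}\ge\frac{S}{1620}\gtrsim\Pi_N .
\]
This proves Theorem~\ref{thm:main}(b).\qed

\subsection{Proofs of the Corollaries}\label{ssec:cor}

Write $\beta=(\beta_1,\dots,\beta_N)$. By the Cauchy--Schwarz inequality,
for every integer $k\ge1$,
\begin{equation}\label{eq:headtail}
  \|\beta\|_{(k)}\le B_{\min\{k,N\}}+\Bigl(k\sum_{k<s\le N}\beta_s^2\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
We first show that $V_N\asymp\|\beta\|_{(\ln K)}$ in both games. The upper
bound is Lemma~\ref{lem:merge} with $M=N$ and one task of prior $1/K$ for
each Expert.

It suffices to prove the lower bound for the absolute loss. Let
$k=\lfloor\log_2K\rfloor$ and use the Experts $\theta\in\{0,1\}^k$. Expert
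$\theta$ predicts $\theta_j$ at the steps whose age at the moment $N$ is
$j$ modulo $k$. For independent fair outcomes, Khinchin's inequality gives
\[
  \E R_N\gtrsim\sum_{j=1}^k\Bigl(\sum_{s\le N,\ s\equiv j}\beta_s^2\Bigr)^{1/2}.
\]
The $j$th inner sum is at least $\beta_j^2$ if $j\le N$. By monotonicity it
is also at least $k^{-1}\sum_{k<s\le N}\beta_s^2$. So~\eqref{eq:headtail}
yields $V_N\gtrsim\|\beta\|_{(k)}\asymp\|\beta\|_{(\ln K)}$.

In the absolute loss game, the regrets with respect to the constant
Experts $0$ and $1$ have the form~\eqref{eq:scalar}, with
$p_t=2\gamma_t-1$ and $y_t=2\omega_t-1$. Subsection~\ref{ssec:lower}
therefore applies to it, and $U_N\asymp\|\beta\|_{(\ln K)}+\Pi_N$ in both
games.

The maximum in the corollary is $\gtrsim$ each of these two terms, because
$\ln(KB/B_s)\ge\max\{\ln K,h_s\ln2\}$. Conversely, let $\mu$ be feasible
for that maximum, and split it into two parts. The indices $s$ with
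$\sum_{u\ge s}\mu_u^2\le2\ln K$ contribute at most $\|\beta\|_{(2\ln K)}$.
Every other index satisfies $\sum_{u\ge s}\mu_u^2\le2\ln(B/B_s)$, so these
indices contribute at most $\sqrt2\,\Pi_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
By the previous proof, $V_N\asymp\|\beta\|_{(1)}=\|\beta\|_2$. This gives
the claims about $V_N$.

Let $k=\lceil1+\ln B_N\rceil$, which is at most $N$. Then $h_1\le k$ and
$h_k\ge\max\{1,k-1-\ln k\}\ge k/4$. So the vector equal to $1/2$ on the
first $k$ coordinates and zero elsewhere is feasible in~\eqref{eq:price}.
Together with~\eqref{eq:headtail}, this gives
\begin{equation}\label{eq:simple}
  \tfrac12B_k\le\Pi_N\le B_k+\Bigl(k\sum_{k<s\le N}\beta_s^2\Bigr)^{1/2}.
\end{equation}
If $B_N\to\infty$, then $k\to\infty$ and $\Pi_N\to\infty$. Otherwise
$U_N\le B_N$ is bounded.

For $1/2<\delta\le1$, \eqref{eq:simple} shows that $\Pi_N$ has the order of
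$B_k$. If $\delta<1$, then $k$ is of order $\ln N$ and $B_k$ is of order
$(\ln N)^{1-\delta}$. If $\delta=1$, then $k$ is of order $\ln\ln N$ and
$B_k$ is of order $\ln\ln\ln N$.

For $\delta=1/2$, \eqref{eq:simple} gives $\Pi_N\lesssim\ln N$. Here
$h_s\gtrsim1+\ln(N/s)$, so a small constant multiple of $\mu_s=s^{-1/2}$ is
feasible, and $\Pi_N\gtrsim\ln N$.

For $\delta<1/2$, Lemma~\ref{lem:corr} with $s=N$ gives
\[
  \Pi_N\lesssim\sum_{i\le N}i^{-\delta-1/2}\sqrt{1+\ln(2N/i)}
  =O(N^{1/2-\delta}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Theorem~\ref{thm:main} is homogeneous in the discount sequence, so it
applies to
\[
  \beta_s=n^{-1/2}(1-1/n)^{s-1}+N^{-1/2}(1-1/N)^{s-1}.
\]
For this sequence the hypothesis gives $U_N\le2\kappa$. We have
$\sqrt n/2\le B_n\le2\sqrt n$ and $B_N\ge\sqrt N/2$. Together with
$h_n\ge1$, this implies $h_n\ge\frac14\ln(N/n)$. The vector equal to
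$\min\{1,\sqrt{h_n/n}\}$ on the first $n$ coordinates and zero elsewhere is
feasible, so $\Pi_N\ge\frac12\sqrt{\min\{n,h_n\}}$.
\end{proof}

\section{Regression under Log-Convex Discounting}\label{sec:reg}

At step $t$, Learner now sees $x_t\in\R^d$, predicts $\gamma_t\in\R$, and
then learns $y_t\in[Y_1,Y_2]$. The loss is $(\gamma_t-y_t)^2$, and Expert
$\theta\in\R^d$ predicts $\theta'x_t$. The argument of
Section~\ref{sec:mix} carries the regression bounds of Vovk~\cite{Vovk01}
and of Chernov and Zhdanov~\cite{CZ} over to time-inconsistent discounting.

\begin{theorem}
For every log-convex discount sequence and every $a>0$, Learner can ensure
that, for all $T$ and all $\theta\in\R^d$,
\[
  \dL_T\le\dL_T^\theta+a\|\theta\|_2^2+\frac{(Y_2-Y_1)^2}4\ln\det A_T,
  \qquad A_T=I+\frac1a\sum_{t=1}^T\beta_{T+1-t}\,x_tx_t' .
\]
\end{theorem}

\begin{proof}
For the square loss, \eqref{eq:mix} holds with $c=1$ and
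$\eta=2/(Y_2-Y_1)^2$ for every distribution $Q$ on $\R^d$;
see~\cite{Vovk01} or~\cite[\S\,4.1]{CZ}. The proof of~\eqref{eq:inv} is
valid for the Gaussian distribution
$P(d\theta)=(a\eta/\pi)^{d/2}\e^{-a\eta\|\theta\|_2^2}d\theta$. Evaluating
the integral in~\eqref{eq:inv} gives
\[
  \exp\Bigl(\eta\dL_T-\eta\min_\theta\bigl(\dL_T^\theta+a\|\theta\|_2^2\bigr)\Bigr)
  (\det A_T)^{-1/2}\le1 .\qedhere
\]
\end{proof}

If $\|x_t\|_\infty\le X$, Hadamard's inequality gives
$\ln\det A_T\le d\ln(1+X^2B_T/a)$. Under hyperbolic discounting this is
$O(d\ln\ln T)$.

\appendix
\section{Appendix: Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kaluza}]
Since $\beta_1=1$, the equations determine $f_1=\beta_2,f_2,\dots$
recursively. Combining the equations for $s$ and $s+1$ gives
\[
  \beta_{s+1}f_{s+1}=\sum_{k=1}^sf_k
  \bigl(\beta_{s+2}\beta_{s+1-k}-\beta_{s+1}\beta_{s+2-k}\bigr).
\]
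The brackets are non-negative by log-convexity, so all $f_k\ge0$ by
induction. Monotonicity then gives
$\beta_{s+1}\ge\beta_{s+1}\sum_{k\le s}f_k$, whence $\sum_kf_k\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
The sequential Rademacher complexity of the game is
\[
  \mathfrak R_s=\sup\,\E\max_{\theta\in\Gamma}\sum_{i=1}^s
  \epsilon_i\ip{\omega_i(\epsilon_1,\dots,\epsilon_{i-1})}\theta ,
\]
where the $\epsilon_i$ are independent fair signs and the supremum is over
$\Omega$-valued functions $\omega_i$. Rakhlin, Sridharan and
Tewari~\cite{RST} proved that the minimax expected regret of a randomized
Learner over $s$ steps is at most $2\mathfrak R_s$. Our loss is linear and
$\Gamma$ is convex, so a random prediction can be replaced by its mean.
Thus $v_s\le2\mathfrak R_s$.

We now use a standard blocking argument. Divide $ks$ steps into $s$ blocks
of length $k$. At the $j$th step of block $i$, Reality plays
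$-\zeta_{ij}\,\omega_i(\epsilon_1,\dots,\epsilon_{i-1})$. Here the
$\zeta_{ij}$ are independent fair signs, and $\epsilon_i$ is the sign of
$X_i=\sum_j\zeta_{ij}$, with ties broken by a fair coin. The $\epsilon_i$
are independent fair signs, and they are independent of the $|X_i|$.
Learner's expected loss is zero. Applying Jensen's inequality to the
$|X_i|$, we get
\[
  v_{ks}\ge\E\max_\theta\sum_i|X_i|\,\epsilon_i\ip{\omega_i}\theta
  \ge\E|X_1|\cdot\E\max_\theta\sum_i\epsilon_i\ip{\omega_i}\theta .
\]
By Khinchin's inequality, $\E|X_1|\ge\sqrt{k/3}$. Hence
$v_{ks}\ge\sqrt{k/3}\,\mathfrak R_s\ge\sqrt k\,v_s/4$.

If $\omega$ attains the maximum in~\eqref{eq:norm}, the one-step regrets
for $\omega$ and $-\omega$ sum to $1$. So $v_1\ge1/2$, and
$v_s\ge\sqrt s\,v_1/4\ge\sqrt s/8$.

Finally, let $s\le N$ and $\beta_s>0$. To play the undiscounted game of $s$
steps, give $\cS$ the outcome $0$ at the ages above $s$, and the actual
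outcome multiplied by $\beta_s/\beta_u$ at each age $u\le s$. The resulting
regret is at most $V_N/\beta_s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $i\le s$ and $i'=\lceil i/2\rceil$. There are at least $i/2$ indices
in $[i',i]$, and $\mu^*$ is non-increasing. Hence
$(\mu_i^*)^2\le2h_{i'}/i$. Since $B_s/B_{i'}\le s/i'\le2s/i$ and
$h_s\ge1$, we have $h_{i'}\le h_s(1+\ln(2s/i))$. This is the first claim.

As $1+\ln x\le2\sqrt x$, it follows that $\mu_i^*\le As^{1/4}i^{-3/4}$ for
$i\le s$, where $A^2=4\sqrt2\,h_s$. In particular,
$\mu_s^*\le As^{-1/2}$ and $\sum_{i\le s}\mu_i^*\le4As^{1/2}$. By
monotonicity,
\[
  \sum_{i\ge1}\mu^*_{s+i}\mu^*_{u+i}
  \le\mu_s^*\sum_{i\le s}\mu_i^*+\sum_{i>s}(\mu_i^*)^2
  \le16\sqrt2\,h_s+h_s\le24h_s .\qedhere
\]
\end{proof}

\end{document}
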